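# Loss Weighting Is Complete for Two Groups but Not for Three: Instance-Optimal Last Layer Retraining

Claude

*Autonomous unpublished manuscript*

## Abstract

Last layer retraining (LLR) with a weighted loss is a standard remedy for class imbalance, and recent work finds the weight that equalizes class errors under isotropic noise. We ask whether weighting is the right method at all, when each group has its own unknown covariance and the dimension $d$ is proportional to the sample size. For two Gaussian classes, every single weight can leave the worst-class error near chance while a combination of two weighted fits is nearly perfect. A classifier assembled from the path of weighted least squares fits matches *every* affine-equivariant learner, including one that has unlimited computation and knows the distribution up to a change of coordinates. It is found in polynomial time from $\tilde O(\sqrt d)$ validation examples, and a dimension-free number of weights suffices when the signal is diffuse. With three groups, no learner has this property. For any number of groups, however, group weights still match every gradient method with a bounded number of steps, whatever its loss and per-example weights.

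## 1 Introduction

Classifiers trained on imbalanced data tend to fail on their rare classes. A common repair freezes the features and refits the last layer [2] with a weighted loss. Weights have little effect once a model interpolates its data [3], but Stromberg, Thrampoulidis and Sankar [1] show that they remain effective for $\delta=d/n\in(0,1)$. For square loss and isotropic Gaussian classes, they derive the weight that equalizes the class errors and find that it outperforms downsampling.

Their analysis leaves two questions open. First, real features are anisotropic and their spectra differ between classes [4], which [1] handles through a heuristic effective dimension. Second, downsampling is only one competitor. One could change the loss, adjust margins, upweight hard examples, or use a method not yet invented. How much is lost by committing to class weights and square loss?

We answer this for Gaussian groups with different, unknown covariances. We call a family of classifiers *complete* if it nearly matches every competing learner on each distribution separately. Our contributions are:

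- For two classes, we prove that the path of weighted fits yields a complete family against all affine-equivariant learners. The family has $O(\sqrt d)$ parameters for an arbitrary signal (Theorem 1). For a diffuse signal it is the span of a bounded number of fits (Theorem 2).
- For any number of groups, we prove that square loss with time-varying group weights is complete against gradient methods with a bounded number of steps (Theorem 3).
- We turn these results into efficient learners that do not know the distribution (Corollary 1).
- We show that combining weights is necessary (Theorem 4), and that with three groups no learner can match all equivariant learners (Theorem 5).

### 1.1 Related Work

**Loss weighting in high dimensions.** Exact asymptotics for convex risk minimization on Gaussian mixtures appear in [1, 5, 6], and [9] studies weighting under early stopping. When the classes share a covariance, square loss is optimal among unregularized convex losses [7, 8]. These works evaluate or optimize within a given family of methods. We allow unequal covariances and bound what methods outside the family can achieve.

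**Unequal covariances.** For two *known* Gaussians, Anderson and Bahadur [10] show that the minimax linear rule has direction $(t\Sigma_++(1-t)\Sigma_-)^{-1}(\mu_+-\mu_-)$. Thus one class weight and a free intercept suffice in the population limit. Theorems 2 and 4 show what replaces this fact at $\delta>0$.

**Equivariant shrinkage.** An equivariant covariance estimator can only alter sample eigenvalues, which underlies optimal shrinkage for one sample [11, 12] and shrinkage for two [13]. Robinson and Latimer [14] optimize over shrinkers for a detection problem. A classifier also sees the sample means, so equivariance alone allows it any direction. We must prove that this freedom is useless, in the spirit of compound decision theory [15].

**Proof techniques.** Our integration by parts is a Schwinger–Dyson identity on the orthogonal group [16]. Theorem 3 adapts the Krylov reduction of Chewi et al. [17] and uses Gaussian conditioning [19]; see [18] for optimal first-order methods under isotropic designs. Theorem 5 uses the construction of quantum expanders from group representations [20].

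## 2 Problem Setup

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbf I$ for the identity. For an index set $I$, the vector $v_I$ agrees with $v$ on $I$ and is zero elsewhere.

### 2.1 Data and Metrics

There are $K$ groups. Group $g$ has label $y_g\in\{\pm1\}$ and supplies $n_g$ independent examples from $\mathcal N(\mu_g,\Sigma_g)$ in $\mathbb R^d$. Both labels occur, group membership is observed, and $n=\sum_g n_g$. Let $\bar x_g$ be the sample mean and $S_g=\sum_{i\in g}(x_i-\bar x_g)(x_i-\bar x_g)^\top$. When $K=2$, we index the groups by $\pm$ and put $\mu=\mu_+-\mu_-$ and $\hat\mu=\bar x_+-\bar x_-$.

Let $\sigma_g(\theta)=\|\Sigma_g^{1/2}\theta\|$ and let $Q$ be the Gaussian tail function. The classifier $\operatorname{sign}(\theta^\top x+b)$ has worst-class (or worst-group) error

$$\mathrm{WCE}(\theta,b)=\max_g\,Q\!\left(\frac{y_g(\theta^\top\mu_g+b)}{\sigma_g(\theta)}\right).$$

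For two classes, equalizing the errors gives

$$\min_b\mathrm{WCE}(\theta,b)=Q\!\left(\frac{\theta^\top\mu}{\sigma_+(\theta)+\sigma_-(\theta)}\right).\tag{1}$$

We say that $\theta'$ **$\varepsilon$-dominates** $\theta$ if, with $\sigma=\min_g\sigma_g(\theta)$,

$$|(\theta'-\theta)^\top(\mu_g-\mu_1)|\le\varepsilon\sigma,\qquad \sigma_g(\theta')\le\sigma_g(\theta)+\varepsilon\sigma\qquad\text{for all }g.$$

Up to $\varepsilon$, the direction $\theta'$ separates the means equally well and is no noisier on any group.

An instance is **$L$-regular**, for $L\ge2$, if

$$L^{-1}\mathbf I\preceq\Sigma_g\preceq L\mathbf I,\qquad\|\mu_g\|^2\le L,\qquad d/L\le n_g\le Ld.$$

### 2.2 Competing Learners

Competitors may be randomized and may be designed for the instance at hand.

A learner is **equivariant** if replacing every example $x$ by $Ax+a$, with $A$ invertible, changes the law of its output direction $\theta$ to that of $A^{-\top}\theta$. Unregularized ERM with a unique minimizer is equivariant for any loss, weights and margins. Downsampling, MixUp, ensembling and cross-validation preserve the property.

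A **$J$-pass learner** works with the data matrix $\mathbf X\in\mathbb R^{n\times d}$. For $t=0,\dots,J$ it forms $\theta_t=\mathbf X^\top u_t$. Here $u_t\in\mathbb R^n$ is any function of the group memberships, a random seed, and the earlier scores $\mathbf X\theta_0,\dots,\mathbf X\theta_{t-1}$. It outputs $\theta_J$ with any intercept. This covers gradient descent from zero with any loss, momentum, weight decay, and adaptively chosen per-example weights.

## 3 Optimality of Loss Weighting

### 3.1 Two Classes

As in [1], let $\hat\theta(\rho)$ minimize $\sum_i\omega_i(y_i-\theta^\top x_i-b)^2$ jointly with $b$, where $\omega_i=\rho$ on class $+$ and $\omega_i=1$ on class $-$. Eliminating $b$ shows that $\hat\theta(\rho)$ is a positive multiple of $(\rho S_++S_-)^{-1}\hat\mu$.

Put $N=n-2\ge d$ and diagonalize both scatter matrices at once:

$$S_+=NT\Lambda T^\top,\qquad S_-=NT(\mathbf I-\Lambda)T^\top,\qquad m=T^{-1}\hat\mu,$$

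where $\Lambda=\operatorname{diag}(\lambda_i)$ and $0\le\lambda_1\le\dots\le\lambda_d\le1$. The path of weighted fits is then

$$\hat\theta(\rho)\ \propto\ \sum_{i=1}^d\frac{v_i}{1+(\rho-1)\lambda_i},\qquad v_i=m_iT^{-\top}e_i.\tag{2}$$

A **$k$-step filter** is a vector $\sum_if_iv_i$ whose coefficients are constant on each of at most $k$ runs of consecutive indices. It is a linear combination of weighted fits whenever tied $\lambda_i$ receive equal coefficients. Every vector is a $d$-step filter, so the content of the next theorem is the number of steps.

**Theorem 1 (Completeness).** *For every $L$ and $\varepsilon>0$ there are $C_*$ and $d_0$ such that the following holds. Take a two-class instance that is $L$-regular in some affine coordinates, with $d_0\le d\le(1-1/L)n$, and any equivariant learner. With probability at least $1-\varepsilon$, its output is $\varepsilon$-dominated by a filter with at most $C_*\sqrt d$ steps.*

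*Proof sketch.* Group the indices into blocks with nearly equal $\lambda_i$. An equivariant learner cannot see a rotation of a block that fixes $m$. If the likelihood is insensitive to these rotations, the part of the output orthogonal to $m$ in that block only adds noise. A monotonicity identity shows that $O(\sqrt d)$ blocks are enough. The full proof is in Appendix A.3. ∎

Since the coordinates are free, the covariances may be arbitrarily ill-conditioned, as in the feature spectra reported in [1]. They need only be within a constant factor of each other.

Call the instance **diffuse** if the regular coordinates can be chosen so that $\Sigma_\pm$ are both diagonal and every entry of $\mu$ has square at most $L/d$. Two covariances can always be diagonalized together, so this restricts only the signal. For $L$ large enough, it holds in the model of [1].

**Theorem 2 (Few Weights Suffice).** *For every $L$ and $\varepsilon>0$ there are $k$ and $d_0$ such that the following holds for any distinct $\rho_1,\dots,\rho_k\in[1/L,L]$. If the instance in Theorem 1 is diffuse, then with probability at least $1-\varepsilon$ the output of the learner is $\varepsilon$-dominated by a linear combination of $\hat\theta(\rho_1),\dots,\hat\theta(\rho_k)$.*

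The proof is in Appendix A.4. The weights need no tuning, and no effective dimension has to be estimated.

When $\Sigma_+=\Sigma_-$, the proof of Theorem 1 produces a single step, which is the unweighted direction $\hat\theta(1)$. In the model of [1], the benefit of the weight therefore comes entirely through the intercept. Weights improve the *direction* only when the covariances differ.

### 3.2 Any Number of Groups

With more groups, the scatter matrices have no common eigenbasis, and the order in which they are applied matters. Define

$$\mathcal K_J=\operatorname{span}\{S_{g_1}\cdots S_{g_j}\bar x_g:\ 0\le j\le J,\ \ g,g_1,\dots,g_j\in[K]\}.$$

This space is generated by loss weighting. Run $J+1$ gradient steps from zero on the square loss without intercept, choosing new nonnegative group weights at each step. The result is a polynomial in the weights. Its coefficients are multiples of products of the matrices $S_g+n_g\bar x_g\bar x_g^\top$ applied to the sample means. The results of all weight schedules therefore span $\mathcal K_J$.

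**Theorem 3 (Weight Schedules).** *Fix $K,J,L$ and $\varepsilon>0$. For all large $d$, on every $L$-regular instance, the output of any $J$-pass learner is $\varepsilon$-dominated by an element of $\mathcal K_J$ with probability at least $1-\varepsilon$.*

The proof is in Appendix A.5. It does not require $d<n$.

### 3.3 Choosing the Combination

These families are small, so a validation set of negligible relative size can search them. We allow the learner to fall back on a fair coin, which has WCE $1/2$.

**Corollary 1 (Instance-Optimal Retraining).** *In the setting of each of Theorems 1–3, there is one polynomial-time learner with the following property. It uses the training data and $t$ further examples per group. For every instance and every competitor $(\theta,b)$ covered by that theorem, with probability at least $1-\varepsilon$ its worst-class error is at most*

$$\mathrm{WCE}(\theta,b)+\varepsilon.$$

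*Here $t=O(\sqrt d\log^2d)$ for Theorem 1, and $t=O(1)$ for Theorems 2 and 3. The learner and the constants depend only on $L,\varepsilon,K,J$.*

The learner solves a sequence of second-order cone programs, given in Appendix A.6.

## 4 Where Weighting Falls Short

The combination in Theorem 2 cannot be replaced by a better choice of one weight.

**Theorem 4 (One Weight Is Not Enough).** *For every $\varepsilon>0$ there are $L$ and a sequence of diffuse $L$-regular two-class instances, with $d\to\infty$ and $d\le n/2$, on which the following holds with probability tending to one. For all $\rho>0$ and all $b$,*

$$\mathrm{WCE}(\hat\theta(\rho),b)\ge\tfrac12-\varepsilon,$$

*while a linear combination of two weighted fits, with a suitable intercept, has WCE at most $\varepsilon$.*

In the example (Appendix A.7), some features look predictive but are very noisy on the minority class. Every weighted fit relies on them, and a difference of two fits cancels them.

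The guarantee against all equivariant learners ends at two groups, for weighting and for every other method.

**Theorem 5 (Three Groups).** *For every $\varepsilon>0$ and integer $M\ge1$ there is $L$ such that, for infinitely many $d$, there are covariances $\Sigma_1,\Sigma_2,\Sigma_3$ and sizes $n_1,n_2,n_3$, with $d\le n/2$, having the following property. Take any learner of linear classifiers, which may know the covariances and receives $Mn_g$ examples from group $g$. There are means forming an $L$-regular instance on which, with probability at least $1-\varepsilon$,*

- *this learner has WCE at least $1/2-\varepsilon$, and*
- *some equivariant learner with $n_g$ examples from group $g$ has WCE at most $\varepsilon$.*

Three sample covariances can reveal the coordinate system, so knowing the instance up to coordinates gives away the signal (Appendix A.8). Theorem 1 shows that two sample covariances never give such an advantage.

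## 5 Limitations and Broader Impacts

**Limitations.** The groups are Gaussian and the classifiers are linear. The competitors in Theorems 1 and 2 are equivariant. Theorem 3 adds weight decay and early stopping, but none of the positive results covers coordinate-dependent methods such as $\ell_1$ penalties. We do not know whether Theorem 2 needs a diffuse signal. Our constants are large, and we report no experiments.

**Broader impacts.** The results suggest keeping the models from a sweep over class weights and combining them, with negative coefficients allowed. On real features, any gain for rare classes should be checked on held-out data.

## 6 Conclusion

For two Gaussian classes with different unknown covariances, no equivariant method does appreciably better than a classifier built from the path of weighted least squares fits. Reaching this optimum requires combining weights. With more groups, weight schedules still match all bounded-step gradient methods, but no learner matches every equivariant one.

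## A Proofs

In A.1–A.6, $C$ denotes constants depending only on $L$ and $K$. The terms $o(1)$ and $o_P(1)$, and "w.h.p." (with probability tending to one), refer to $d\to\infty$ with the other parameters fixed, uniformly over instances and learners. It suffices to prove the positive results with $C\varepsilon$ in place of $\varepsilon$, for $\varepsilon<1/2$.

### A.1 What an Equivariant Learner Sees

Let $K=2$. By equivariance we may work in the regular coordinates.

An orthogonal transformation of the examples within each class splits the data into $\bar x_\pm$ and an independent matrix $X\in\mathbb R^{N\times d}$. Its blocks $X_\pm$ have $n_\pm-1$ independent $\mathcal N(0,\Sigma_\pm)$ rows, and $S_\pm=X_\pm^\top X_\pm$.

As a measurable function of the column space of $X$, choose an orthonormal basis $U\in\mathbb R^{N\times d}$ of that space for which $U_+^\top U_+=\Lambda$ is diagonal and sorted. Define $T$ by $X=\sqrt N\,UT^\top$. This gives the decomposition of Section 3.1.

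**A good event.** Let $\mathcal E=\{\|T\|,\|T^{-1}\|\le C\}$. This event holds w.h.p. Indeed, $\|X\|\le C\sqrt N$ w.h.p. For a fixed unit $v$, the entries of $Xv$ are independent Gaussians of variance at least $1/L$, so $\Pr(\|Xv\|\le2s\sqrt N)\le(Cs)^N$. A union bound over an $(s/C)$-net bounds the probability that $\|X\|\le C\sqrt N$ and $s_{\min}(X)\le s\sqrt N$ by $C^Ns^{N-d}$. This tends to zero for a small constant $s$.

In A.1–A.4, all probabilities and expectations are conditional on $\mathcal E$.

**The law of $T$.** The linear Blaschke–Petkantschin formula [21, Theorem 7.2.1] writes Lebesgue measure on $X$ as a constant times the product of the invariant measure on column spaces and $|\det T|^{N-d}dT$. Hence, given $U$, the density of $T$ is proportional to

$$\mathbb 1_{\mathcal E}\,|\det T|^{N-d}\,e^{-\frac N2\operatorname{tr}(T^\top\Sigma_-^{-1}T)}\,e^{-\frac N2\operatorname{tr}(\Lambda\Omega)},\qquad\Omega=T^\top(\Sigma_+^{-1}-\Sigma_-^{-1})T.\tag{3}$$

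Given $m$ as well, it gains the factor $|\det T|\,\varphi(Tm)$, where $\varphi$ is the density of $\hat\mu$.

**The output.** The map $x\mapsto T^{-1}(x-\bar x_-)$ turns the data into a function of $(U,m)$. For an equivariant learner, $w=T^\top\theta$ is therefore independent of $T$ given $(U,m)$. The case $\theta=0$ is trivial, so normalize $\|w\|=1$ and put $\mathcal F=\sigma(U,m,w)$.

Let $\nu=T^{-1}\mu$ and $A_\pm=T^{-1}\Sigma_\pm T^{-\top}$. On $\mathcal E$, the norms of $\nu$, $\Omega$, $A_\pm$ and $A_\pm^{-1}$ are at most $C$. We have $\theta^\top\mu=w^\top\nu$ and, for any $w'$,

$$\sigma_\pm(\theta)^2=w^\top A_\pm w\ge w'^\top A_\pm w'+2(w-w')^\top A_\pm w'.$$

Thus $T^{-\top}w'$ will $C\varepsilon$-dominate $\theta$ as soon as

$$|(w-w')^\top r|\le C\varepsilon\qquad\text{for }r\in\{\nu,\ A_+w',\ A_-w'\}.\tag{4}$$

### A.2 Technical Tool: Integration by Parts

Let $\Xi=N(\Lambda\Omega-\Omega\Lambda)$. This matrix is antisymmetric, with $\Xi_{ij}=N(\lambda_i-\lambda_j)\Omega_{ij}$.

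For orthonormal $u,v$, put $H=vu^\top-uv^\top$ and $D\Phi(T)=\frac{d}{ds}\Phi(Te^{sH})|_{s=0}$. This flow preserves $dT$ and every factor of (3) except the last. Since $D\Omega=\Omega H-H\Omega$, we have $\frac N2D\operatorname{tr}(\Lambda\Omega)=u^\top\Xi v$. Therefore, for $\Phi$ and $D\Phi$ bounded on $\mathcal E$,

$$\mathbb E[D\Phi\mid U]=\mathbb E[\Phi\,u^\top\Xi v\mid U].\tag{5}$$

If $u,v\perp m$, the flow also preserves $\varphi(Tm)$, and (5) holds conditionally on $\mathcal F$.

The *block* of an interval is the set $I$ of indices whose $\lambda_i$ lie in it. Let $\Xi_I$ be $\Xi$ with all entries outside $I\times I$ set to zero. Put $\chi_I=\|\Xi_I\|_F^2/|I|^2$, with $\chi_\emptyset=0$.

**Lemma 1.** *For the blocks of any disjoint $U$-measurable intervals of length at most $\ell$,*

$$\sum_I\mathbb E[\chi_I\mid U]\le CN\ell.$$

*Proof.* Let $\beta_i=\mathbb E[\Omega_{ii}\mid U]$. Applying (5) with $u=e_i$, $v=e_j$ and $\Phi=\Omega_{ij}$ gives

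$$\beta_j-\beta_i=N(\lambda_i-\lambda_j)\,\mathbb E[\Omega_{ij}^2\mid U].$$

So $\beta_i$ is nonincreasing in $i$, and $\mathbb E[\Xi_{ij}^2\mid U]=N(\lambda_i-\lambda_j)(\beta_j-\beta_i)$. Hence $\mathbb E[\chi_I\mid U]\le N\ell(\max_I\beta-\min_I\beta)$. By monotonicity, these differences sum to at most $\beta_1-\beta_d\le C$. ∎

Almost surely, every $m_i$ is nonzero. Let $\mathcal V_I$ be the space of vectors supported on $I$ and orthogonal to $m$, and let $\Pi_I$ be the projection onto it.

**Lemma 2.** *Let $I$, with $|I|\ge2$, and a unit vector $u\in\mathcal V_I$ be $\mathcal F$-measurable. Let $r(T)\in\mathcal V_I$ be bounded, possibly dependent on $\mathcal F$, and satisfy $r(TO)=O^\top r(T)$ for every rotation $O$ of $\mathcal V_I$. Then*

$$\mathbb E[(u^\top r)^2\mid\mathcal F]\le\frac4{|I|}\mathbb E[\|r\|^2\mid\mathcal F]+\frac4{|I|^2}\mathbb E[\|\Xi_Ir\|^2\mid\mathcal F].$$

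*Proof.* For a unit $v\in\mathcal V_I$ orthogonal to $u$, take $\Phi=(u^\top r)(v^\top r)$. Since $Dr=-Hr$, we get $D\Phi=(v^\top r)^2-(u^\top r)^2$. Sum (5) over an orthonormal basis of such $v$ and use $u^\top\Xi u=0$. With $p=|I|-1$ and expectations conditional on $\mathcal F$,

$$p\,\mathbb E(u^\top r)^2=\mathbb E\|r\|^2-\mathbb E[(u^\top r)(u^\top\Xi_Ir)]\le\mathbb E\|r\|^2+\frac p2\mathbb E(u^\top r)^2+\frac1{2p}\mathbb E\|\Xi_Ir\|^2.$$

Rearrange and use $p\ge|I|/2$. ∎

If $w'$ is $\mathcal F$-measurable and $w'_I$ is a multiple of $m_I$, then rotations of $\mathcal V_I$ fix $w'$. For each $r$ in (4), both $\Pi_Ir$ and its normalization then transform as Lemma 2 requires.

### A.3 Proof of Theorem 1

Put $\eta=\varepsilon^4$. Call a dyadic subinterval of $[0,1]$ *rough* if its block has $\mathbb E[\chi_I\mid\mathcal F]>\eta$. By Lemma 1 and Markov's inequality, the expected number of rough intervals is at most

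$$\sum_{l\ge0}\min\{2^l,\ CN2^{-l}/\eta\}\le C\sqrt{N/\eta}.$$

Starting from $[0,1]$, bisect rough intervals until none remains. Then break every block with fewer than $1/\eta$ indices into singletons. The resulting partition is $\mathcal F$-measurable. With probability at least $1-\varepsilon$, it has at most $C\varepsilon^{-7}\sqrt d$ parts.

Let $w'$ be the projection of $w$ onto the span of the vectors $m_I$. Then $T^{-\top}w'$ is a filter with one step per part, and $w-w'$ vanishes on singletons.

On any other part, $w_I-w'_I$ has norm at most $\|w_I\|$ and is a multiple of a unit vector $u_I\in\mathcal V_I$. Fix $r$ from (4), and let $\hat r_I=\Pi_Ir/\|\Pi_Ir\|$, taken to be zero if $\Pi_Ir=0$. Lemma 2 gives $\mathbb E[(u_I^\top\hat r_I)^2\mid\mathcal F]\le8\eta$. Applying Cauchy–Schwarz twice,

$$\mathbb E\big[|(w-w')^\top r|\ \big|\ \mathcal F\big]\le\sqrt{8\eta}\sum_I\|w_I\|\,\mathbb E[\|r_I\|^2\mid\mathcal F]^{1/2}\le C\varepsilon^2.$$

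So (4) holds with probability at least $1-C\varepsilon$. ∎

### A.4 Proof of Theorem 2

**Random signs.** Flipping the signs of coordinates preserves the diagonal matrices $\Sigma_\pm$. By equivariance, it also preserves the probability of the conclusion. We may therefore give the entries of $\mu$ independent uniform signs, independent of $X$, and include these signs in $\mathcal F$. Lemmas 1 and 2 remain valid.

Now $\mu$ and $\hat\mu$ are independent of $X$, and each has independent centered entries with fourth moments at most $C/d^2$. The entries of $\hat\mu$ have variance at least $1/(Cd)$. Given $X$, a quadratic form in either vector, with an $X$-measurable matrix $B$, has variance at most $C\|B\|^2/d$.

**Blocks.** Put $M_j=\varepsilon^{-j}$, $j_0=\lceil\varepsilon^{-2}\rceil$, $M=M_{j_0}$ and $h=\lceil M^2/\varepsilon^4\rceil$. Cut $[0,1]$ into $h^2$ equal cells. Some residue class of cells modulo $h$ contains at most $d/h$ of the $\lambda_i$. Deleting these cells leaves at most $h+1$ intervals of length at most $1/h$, separated by gaps of length $h^{-2}$.

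Keep the blocks of these intervals that have $|I|\ge d/h^2$. The remaining indices form a set $I_0$ of size at most $3d/h$. All these choices are $U$-measurable.

Let $B$ be the coordinate projection onto a kept block or onto $I_0$, or a matrix $\Xi_I/|I|$. These matrices have norm at most $Ch^2$. Consider any $w'=\sum_Ic_Im_I$ with $|c_I|\le M_j$ and $j\le j_0$. Then

$$\|Br\|^2\le CM_j^2\,\frac{\|B\|_F^2}{d}+o_P(1)\qquad\text{for each }r\text{ in (4)},\tag{6}$$

uniformly in the coefficients. Indeed, for fixed coefficients the first term bounds the mean given $X$. Uniformity follows because $\|BA_\pm w'\|^2$ is a quadratic form in boundedly many $c_I$, each of whose entries concentrates. In the same way,

$$\|Bm\|^2\le C\frac{\|B\|_F^2}d+o_P(1),\qquad\|m_I\|^2\ge\frac{|I|}{Cd}\quad\text{w.h.p. for all kept }I.\tag{7}$$

**Projection.** Set $c_I=w^\top m_I/\|m_I\|^2$. By pigeonhole, there is an $\mathcal F$-measurable $j<j_0$ such that the blocks with $M_j<|c_I|\le M_{j+1}$ have $\sum\|w_I\|^2\le\varepsilon^2$. Define

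$$w'=\sum_{I:\,|c_I|\le M_j}c_Im_I.$$

Then $\|w'\|\le1$, so every $r$ in (4) has norm at most $C$. We bound $(w-w')^\top r$ on three sets of indices.

*Blocks with $M_j<|c_I|\le M_{j+1}$.* These contribute at most $C\varepsilon$ by the choice of $j$.

*Blocks with $|c_I|>M_{j+1}$, together with $I_0$.* Since $\sum_Ic_I^2\|m_I\|^2\le1$, (7) shows that these blocks contain at most $Cd/M_{j+1}^2$ indices w.h.p. By (6), the squared norm of $r$ on them and on $I_0$ is at most

$$CM_j^2(M_{j+1}^{-2}+1/h)+o_P(1)\le C\varepsilon^2+o_P(1).$$

*Blocks with $|c_I|\le M_j$.* Here $w_I-w'_I$ is a multiple of a unit vector $u_I\in\mathcal V_I$, and the total contribution is at most $(\sum_I(u_I^\top r)^2)^{1/2}$. We have

$$\|\Xi_I\Pi_Ir\|\le\|\Xi_Ir\|+\frac{\|r_I\|}{\|m_I\|}\|\Xi_Im\|.$$

Hence (6) and (7) give $\|\Xi_I\Pi_Ir\|^2/|I|^2\le CM^2\chi_I/d+o_P(1)$. The left side is bounded independently of $d$, so we may take expectations. Lemma 2 followed by Lemma 1 yields

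$$\mathbb E\sum_I(u_I^\top r)^2\le\frac{Ch^2}d+\frac{CM^2N}{dh}+o(1)\le C\varepsilon^4+o(1).$$

Together, the three bounds prove (4) with probability at least $1-C\varepsilon-o(1)$.

**From blocks to weights.** Let $f$ equal $c_I$ on the interval of each block used in $w'$, and zero on the other intervals. Interpolate linearly across the gaps, and extend as a constant at the ends. Then $|f|\le M$ and $f$ is $2Mh^2$-Lipschitz. By (7),

$$\|f(\Lambda)m-w'\|\le M\|m_{I_0}\|\le C\varepsilon\quad\text{and}\quad\|m\|\le C\qquad\text{w.h.p.}$$

In view of (2), it remains to approximate $f$ uniformly, within $2\varepsilon$, by the span of the functions $1/(1+(\rho_l-1)\lambda)$.

A Bernstein polynomial $P$, of degree depending only on $\varepsilon$, is within $\varepsilon$ of $f$. Change variables to $z=(\lambda-\frac12)/(\frac12+\frac1L)$. Then $[0,1]$ lies in $|z|\le z_0$, and the spanning functions become multiples of $1/(1-a_lz)$, with distinct real $a_l$ and $|a_l|\le z_0$. Here $z_0<1$ depends only on $L$. Following [22], put

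$$\mathcal B(z)=\prod_{l=1}^k\frac{z-a_l}{1-a_lz},\qquad E(z)=\frac{\mathcal B(z)}{2\pi i}\oint_{|\zeta|=1}\frac{P(\zeta)\,d\zeta}{\mathcal B(\zeta)(\zeta-z)}.$$

By residues, $P-E$ is a combination of the functions $\mathcal B(z)/(z-a_l)$, which lie in the span by partial fractions. On the unit circle, $|\mathcal B|=1$ and $|P|$ is bounded in terms of $\varepsilon$ and $L$. For $|z|\le z_0$,

$$|\mathcal B(z)|\le\left(\frac{2z_0}{1+z_0^2}\right)^k.$$

So $|E|\le\varepsilon$ there once $k\ge k(\varepsilon,L)$. ∎

### A.5 Proof of Theorem 3

**Splitting the output.** Let $R=\bigoplus_gR_g$, where the $R_g$ are independent uniform orthogonal matrices fixing the all-ones vector $\mathbf 1\in\mathbb R^{n_g}$. The matrix $R\mathbf X$ has the same law as $\mathbf X$, and the same $\bar x_g$ and $S_g$. We run the learner on $R\mathbf X$, so that $\theta_t=\mathbf X^\top R^\top u_t$ and the scores are $R\mathbf X\theta_t$.

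Fix $\mathbf X$ and the seed, and generate $R$ as it is needed. Before step $t$, the matrix $R_g$ is known on a subspace $\mathcal U_g$, initially $\operatorname{span}\{\mathbf 1\}$, and is uniform among its orthogonal extensions. The group-$g$ part of $R^\top u_t$ is thus an element of $\mathcal U_g$ plus a multiple of a uniform unit vector in $\mathcal U_g^\perp$. Generate this unit vector by projecting and normalizing a fresh standard Gaussian $z_{g,t}\in\mathbf 1^\perp$. Then add $z_{g,t}$ and $\mathbf X_g\theta_t$ to $\mathcal U_g$ and reveal $R_g$ there, which determines the scores.

The $z_{g,t}$ are independent of each other and of $\mathbf X$. Put $\xi_{g,t}=\mathbf X_g^\top z_{g,t}/d$. By construction, $\theta_t$ lies in the span of the $\bar x_g$, the $\xi_{g,s}$ with $s\le t$, and the $S_g\theta_s$ with $s<t$. By induction,

$$\theta_J\in\mathcal K_J+\mathcal Z,$$

where $\mathcal Z$ is spanned by the *generators* $W\xi_{g,t}$, with $W$ a product of at most $J$ of the matrices $S_g/d$. There are boundedly many generators, and their norms are bounded w.h.p.

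**The generators are well conditioned.** Write the centered data of group $g$ as $Z_g\Sigma_g^{1/2}$, with $Z_g$ standard Gaussian. List the $\xi_{g,t}$ first. Then go through the list in order, applying each $S_g/d$ to each generator with fewer than $J$ factors and appending the results.

Given all earlier multiplications by $Z_g$ and $Z_g^\top$, the compression of $Z_g$ to the orthogonal complements of the earlier inputs is still standard Gaussian. Suppose a new input is at constant distance from the span of the earlier inputs on its side. Then w.h.p. its output, divided by $\sqrt d$, is at constant distance from any previously determined subspace of bounded dimension.

Apply this once for each $\xi_{g,t}$, whose inputs $z_{g,t}/\sqrt d$ are nearly orthogonal, and twice for each multiplication by $S_g/d$. By induction, every generator is w.h.p. at constant distance from the span of its predecessors. The smallest eigenvalue of their Gram matrix is therefore bounded below.

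**The random part is noise.** Let $r$ be an $\mathbf X$-measurable unit vector. Given $\mathbf X$, the quantity $r^\top W\xi_{g,t}$ is a centered Gaussian with variance $O_P(1/d)$. By the previous step, the projection of $r$ onto $\mathcal Z$ has norm $o_P(1)$. Apply this to an orthonormal basis of the bounded-dimensional space

$$\mathcal K_J+\sum_g\Sigma_g\mathcal K_J+\operatorname{span}\{\mu_1,\dots,\mu_K\}.$$

Normalize $\|\theta_J\|=1$ and write $\theta_J=\theta'+\theta''$ with $\theta'\in\mathcal K_J$ and $\theta''\in\mathcal Z$. The two parts are nearly orthogonal, so w.h.p. both have norm at most $2$. Hence $\theta''^\top\mu_g$ and $\theta''^\top\Sigma_g\theta'$ are $o_P(1)$ for all $g$. As in (4), $\theta'$ then $\varepsilon$-dominates $\theta_J$ w.h.p. ∎

### A.6 Proof of Corollary 1

Scale the competitor so that $\min_g\sigma_g(\theta)=1$, and let $\theta'$ be its dominating vector. Then $\|T^\top\theta'\|\le C$ on $\mathcal E$ in Theorems 1 and 2, and $\|\theta'\|\le C$ in Theorem 3.

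**Candidate sets.** We build from the training data a compact convex set $\mathcal C$ containing $\theta'$, and bound

$$\Gamma=\max_g\,\mathbb E_Z\sup_{v\in\mathcal C}|Z^\top\Sigma_g^{1/2}v|,\qquad Z\sim\mathcal N(0,\mathbf I).$$

For Theorems 2 and 3, take the ball just described inside the relevant subspace. Its dimension is bounded, so $\Gamma=O(1)$.

For Theorem 1, we use an unbalanced Haar basis [24]. Recursively halve the index set $\{1,\dots,d\}$. To each split $I=I'\cup I''$, assign a unit vector in $\operatorname{span}\{m_{I'},m_{I''}\}$ orthogonal to $m_I$. Together with $m/\|m\|$, these vectors form an orthonormal basis.

The vector assigned to $I$ is orthogonal to $T^\top\theta'$ whenever the filter is constant on $I$. A $k$-step filter thus has $O(k\log d)$ nonzero coefficients. Let $\mathcal C$ consist of all $v$ for which the coefficients of $T^\top v$ have $\ell_1$ norm at most $C\sqrt{k\log d}$. Then $\Gamma^2\le Ck\log^2d$, with $k=O(\sqrt d)$.

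**Validation.** The matrix deviation inequality [23, Theorem 9.1.1] states that a standard Gaussian matrix $G$ with $s$ rows satisfies

$$\mathbb E\sup_{v\in\mathcal S}\big|\|Gv\|-\sqrt s\,\|v\|\big|\le C\,\mathbb E\sup_{v\in\mathcal S}|Z^\top v|$$

for every bounded set $\mathcal S$. Let $\tilde\mu_g$ and $\tilde\sigma_g(v)$ be the sample mean and the sample standard deviation of the scores on the validation examples. If $t\ge2+C\Gamma^2/\varepsilon^4$, then by Markov's inequality, with probability at least $1-\varepsilon$,

$$|v^\top(\tilde\mu_g-\mu_g)|\le\varepsilon,\qquad|\tilde\sigma_g(v)-\sigma_g(v)|\le\varepsilon\qquad\text{for all }v\in\mathcal C\text{ and all }g.$$

The learner computes

$$\tilde\gamma=\max_{v\in\mathcal C,\ b'\in\mathbb R}\ \min_g\ \frac{y_g(v^\top\tilde\mu_g+b')-\varepsilon}{\tilde\sigma_g(v)+\varepsilon}.$$

It returns a maximizer if $\tilde\gamma>0$, and the coin otherwise. Positive levels of the objective are second-order cone constraints, so bisection achieves any fixed accuracy in polynomial time. On the event above, the returned WCE is at most $Q(\max\{\tilde\gamma,0\})$.

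Write $\mathrm{WCE}(\theta,b)=Q(\gamma)$. If $\gamma\le3\varepsilon$, then $1/2\le Q(\gamma)+2\varepsilon$. Otherwise, taking $v=\theta'$ and $b'=b+(\theta-\theta')^\top\mu_1$ gives

$$\tilde\gamma\ge\gamma':=\frac{\gamma-3\varepsilon}{1+3\varepsilon}.$$

Since $\gamma-\gamma'=3\varepsilon(1+\gamma')$, we get $Q(\gamma')-Q(\gamma)\le3\varepsilon(1+\gamma')|Q'(\gamma')|\le2\varepsilon$. ∎

### A.7 Proof of Theorem 4

Fix a large integer $\kappa$ and let $d\to\infty$ through multiples of $\kappa^3$. All estimates below hold w.h.p., with absolute implied constants.

Split the coordinates into a first part of size $d/\kappa^3$ and the rest, indicated by superscripts. Put $a=\kappa^{3/8}$ and

$$\Sigma_-=\mathbf I,\qquad\Sigma_+=\operatorname{diag}(\kappa\mathbf I,\mathbf I),\qquad n_+-1=d/\kappa,\qquad n_--1=\kappa^2d.$$

Let $\mu_-=0$, and let $\mu^{(1)}$ and $\mu^{(2)}$ each have equal entries and norm $a$. This instance is regular and diffuse with $L=\kappa^4$.

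Write $X_+=[\sqrt\kappa Z_1,\ Z_2]$ with standard Gaussian blocks. The nonzero singular values of $\sqrt\kappa Z_1$ and of $Z_2$ are $\sqrt d\,(1+O(\kappa^{-1/2}))$. Since $\hat\mu$ is Gaussian and independent of $X_+$,

$$\|\hat\mu^{(1)}-\mu^{(1)}\|=O(1),\qquad\|\hat\mu\|=O(\sqrt\kappa),\qquad\mu^{(2)\top}\hat\mu^{(2)}=a^2+O(1),$$

and both $\|Z_2\hat\mu^{(2)}\|$ and $\|Z_2\mu^{(2)}\|$ are $O(\sqrt d)$.

With $s=\rho/(\kappa^2d)$, the fit $\hat\theta(\rho)$ is a positive multiple of

$$\theta_\rho=\big(S_-/(\kappa^2d)+sS_+\big)^{-1}\hat\mu.$$

We have $S_-/(\kappa^2d)=\mathbf I+O(1/\kappa)$. By the resolvent identity, $\theta_\rho$ is within $O(\kappa^{-1/2})$ of $\theta=(\mathbf I+sS_+)^{-1}\hat\mu$, uniformly in $\rho$.

Put $\alpha=sX_+\theta$, so that $\theta=\hat\mu-X_+^\top\alpha$, and let $G=(s^{-1}\mathbf I+Z_2Z_2^\top)^{-1}$. Solving gives

$$\alpha=G\big(\sqrt\kappa Z_1\theta^{(1)}+Z_2\hat\mu^{(2)}\big),\qquad(\mathbf I+\kappa Z_1^\top GZ_1)\,\theta^{(1)}=\hat\mu^{(1)}-\sqrt\kappa Z_1^\top GZ_2\hat\mu^{(2)}.$$

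Here $dG=\tau_\rho\mathbf I+O(\kappa^{-1/2})$, where $\tau_\rho=\rho/(\kappa^2+\rho)\in(0,1)$. It follows that $\theta^{(1)}=\mu^{(1)}/(1+\tau_\rho)+O(1)$ and $\|\alpha\|=O(a/\sqrt d)$. Hence, uniformly in $\rho$,

$$\theta_\rho^{(1)}=\frac{\mu^{(1)}}{1+\tau_\rho}+O(1),\qquad\mu^{(2)\top}\theta_\rho^{(2)}=a^2+O(a),\qquad\|\theta_\rho^{(2)}\|=O(\sqrt\kappa).$$

For a single weight, $|\theta_\rho^\top\mu|\le3a^2$ and $\sigma_+(\theta_\rho)\ge a\sqrt\kappa/3$. The argument of $Q$ in (1) is at most $9\kappa^{-1/8}$.

Now take $\theta^*=(1+\tau_{\kappa^2})\theta_{\kappa^2}-(1+\tau_1)\theta_1$. Its first part has norm $O(1)$, so $\sigma_\pm(\theta^*)=O(\sqrt\kappa)$. Also

$$\theta^{*\top}\mu=(\tau_{\kappa^2}-\tau_1)a^2+O(a)\ge a^2/3.$$

The argument of $Q$ is now at least a constant times $\kappa^{1/4}$. Choosing $\kappa$ large completes the proof. ∎

### A.8 Proof of Theorem 5

In this proof, $C$ denotes absolute constants.

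**Expanders.** The group $SL_3(\mathbb Z)$ has property (T) [25]. That is, it has $k$ generators and a constant $c>0$ such that, in any orthogonal representation without nonzero invariant vectors, every unit vector is moved by at least $c$ by some generator.

For a prime $q$, the group acts 2-transitively on the projective plane over $\mathbb F_q$. Its representation on mean-zero functions is therefore absolutely irreducible, of dimension $p=q^2+q$. Let $V_1,\dots,V_k$ represent the generators. Applying property (T) to conjugation on traceless matrices gives

$$\Big\|Y-\frac{\operatorname{tr}Y}p\mathbf I\Big\|_F^2\le C\sum_{l=1}^k\|V_lY-YV_l\|_F^2\qquad\text{for all }Y\in\mathbb R^{p\times p}.\tag{8}$$

**The instance.** Let $h$ be a multiple of $k+3$, and put $d=hp$. Let $B_1,\dots,B_h$ cycle through the $p\times2p$ matrices

$$[\mathbf I,0],\quad[0,\mathbf I],\quad[\mathbf I,\mathbf I],\quad[\mathbf I,V_1],\ \dots,\ [\mathbf I,V_k],$$

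which we call types. Stack them into $B\in\mathbb R^{d\times2p}$, so that $\|B\|^2\le2h$. Put

$$\Sigma_1=\mathbf I,\qquad\Sigma_2=\operatorname{diag}(1+j/h)_{j\le h}\otimes\mathbf I_p,\qquad\Sigma_3=\mathbf I+BB^\top.$$

Then $\Sigma_g\succeq\mathbf I$ and $\operatorname{tr}\Sigma_g\le3d$. Groups 1 and 2 have label $-1$, mean zero and size $h^5d$. Group 3 has label $+1$, size $\lceil d/\Delta\rceil$, and mean $\mu\sim\mathcal N(0,a^2\mathbf I/d)$. We choose $a$, then $\Delta$, then $h$ large, and let $q\to\infty$.

**Rigidity.** We claim that, for a small absolute constant $\zeta$, every orthogonal $O$ with

$$\|O\Sigma_2-\Sigma_2O\|\le\zeta h^{-2},\qquad\|O\Sigma_3-\Sigma_3O\|\le\zeta h\tag{9}$$

satisfies $|\operatorname{tr}O|\ge d/2$.

Let $O'=\operatorname{diag}(O_1,\dots,O_h)$ be the block-diagonal part of $O$. The distinct eigenvalues of $\Sigma_2$ are at least $1/h$ apart, so $\|O-O'\|_F\le\zeta\sqrt d/h\le\zeta\sqrt p$. The second commutator in (9) has rank at most $4p$, so its Frobenius norm is at most $2\zeta h\sqrt p$. Replacing $O$ by $O'$ adds at most $4\zeta h\sqrt p$. Thus

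$$\frac1{h^2}\sum_{i,j}\|O_iB_iB_j^\top-B_iB_j^\top O_j\|_F^2\le36\zeta^2p.\tag{10}$$

Choose $i_0$ of type $[\mathbf I,0]$ whose row average in (10) is at most $C\zeta^2p$. We have $B_{i_0}B_j^\top=\mathbf I$ unless $j$ has type $[0,\mathbf I]$. So $\|O_j-O_{i_0}\|_F^2$ averages at most $C\zeta^2p$ over each of the other types. Pairing type $[0,\mathbf I]$ with type $[\mathbf I,\mathbf I]$ in (10) extends this to the remaining type.

Pairing $[\mathbf I,V_l]$ with $[0,\mathbf I]$ now gives $\|O_{i_0}V_l-V_lO_{i_0}\|_F^2\le C\zeta^2p$. By (8), there is a scalar $\tau$ with $\|O-\tau\mathbf I\|_F^2\le C\zeta^2d$. Since $\|O\|_F^2=d$, we get $|\tau|\ge1-C\zeta$ and $|\operatorname{tr}O-\tau d|\le C\zeta d$. This proves the claim.

**The equivariant learner.** Let $\hat\Sigma_g=S_g/(n_g-1)$ and $W=\hat\Sigma_1^{-1/2}$. Draw a uniform orthogonal $O$ conditioned on

$$\|OW\hat\Sigma_2WO^\top-\Sigma_2\|<\zeta h^{-2}/2,\qquad\|OW\hat\Sigma_3WO^\top-\Sigma_3\|<\zeta h/2,$$

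or unconditioned if this open set is empty. Output $\theta=\pm WO^\top\mu$, with the sign that makes $\theta^\top(\bar x_3-\bar x_1)\ge0$, and threshold halfway between these two sample means. The vector $\mu$ is a fixed parameter of the learner. The learner is equivariant because $OW$ is a uniformly random whitening map, subject to conditions on the whitened data.

By [26], w.h.p.

$$\|\hat\Sigma_g-\Sigma_g\|\le C\Big(\sqrt{\|\Sigma_g\|\operatorname{tr}\Sigma_g/n_g}+\operatorname{tr}\Sigma_g/n_g\Big).$$

This is at most $Ch^{-5/2}$ for $g=1,2$ and at most $C(\sqrt{h\Delta}+\Delta)$ for $g=3$. For large $h$, the identity therefore satisfies the two conditions. By the triangle inequality, the drawn $O$ satisfies (9).

The pair $(W,O)$, the vector $\mu$, and the errors $\bar x_g-\mu_g$ are independent. Hence w.h.p.

$$|\theta^\top\mu|=\frac{a^2}d|\operatorname{tr}(OW)|+o_P(1)\ge\frac{a^2}3,\qquad\sigma_g(\theta)^2=\frac{a^2}d\operatorname{tr}(W\Sigma_gW)+o_P(1)\le4a^2,$$

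and $\theta^\top(\bar x_g-\mu_g)=o_P(1)$. So the WCE is w.h.p. at most $Q(a/13)$, which is below $\varepsilon$ for large $a$.

**The given learner.** Its data depend on $\mu$ only through $\bar x_3\sim\mathcal N(\mu,\Sigma_3/(Mn_3))$. The posterior covariance of $\mu$ is at most $a^2\mathbf I/d$. Since $\Sigma_3\succeq\mathbf I$, the posterior mean has expected squared norm at most $a^4Mn_3/d$. Its output, scaled to $\|\theta\|=1$, therefore satisfies

$$\mathbb E(\theta^\top\mu)^2\le a^4M/\Delta+o(1).$$

By (1) applied to groups 1 and 3, its WCE is at least $Q(|\theta^\top\mu|/2)$. For large $\Delta$, this is at least $1/2-\varepsilon$ with probability at least $1-\varepsilon/2$. A constant classifier or a coin also has WCE at least $1/2$.

Finally, $\|\mu\|^2\le2a^2$ w.h.p. Averaging over $\mu$ gives a fixed mean of this size for which both conclusions hold with probability at least $1-\varepsilon$. The instance is $L$-regular with $L=\max\{h^5,\Delta,2a^2\}$. ∎
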